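# How Far Can Knapsack Voting Drift When Ballots Can Be Revised?

Claude

*Autonomous unpublished manuscript*

## Abstract

Knapsack Voting divides a budget of $B$ dollars by funding the dollars that appear on the most ballots. We ask what happens when voters see the tally and may revise their ballots one at a time. Call a revision *aligned* if it only moves votes from dollars that end up unfunded to dollars that end up funded. Every outcome that a voter can obtain, she can obtain by an aligned revision. We show that, with additive utilities and a fixed tie-breaking order, improving aligned revisions always reach a Nash equilibrium. Our main result determines how bad that equilibrium can be. Starting from sincere ballots, and with at least $2\lceil\log_2 B\rceil+6$ voters, its total $\ell_1$ cost is $O(\log B)$ times the optimum, and this order is tight. The lower bound uses unit-cost projects, better responses that move one dollar at a time, and utilities arbitrarily close to those for which the rule is strategy-proof. In it, a budget on which everyone nearly agrees is replaced by one that has almost nothing in common with anyone's favorite.

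## 1 Introduction

In participatory budgeting, residents decide how public money is divided among projects. Goel, Krishnaswamy, Sakshuwong and Aitamurto [5] proposed Knapsack Voting for this task. Each voter submits a complete budget, and the dollars with the most support are funded. They proved that the rule minimizes the total $\ell_1$ distance to the ballots. They also proved that it is strategy-proof for voters who care only about their $\ell_1$ distance to the outcome.

Voters with other additive utilities can gain by misreporting, and [5] examines one such voter responding to a known tally. But her response changes the tally, and a second voter may then respond to her. This leads to our question: if the tally is public and ballots can be revised, how much of the welfare guarantee survives?

### 1.1 Revisable ballots

One might expect very little to be lost. A voter who moves support from losing projects to winning ones appears only to entrench the outcome. For $B=1$, where Knapsack Voting is Plurality, this expectation is correct: best responses from the sincere profile elect a candidate whose sincere score is within one vote of the highest [2]. With a larger budget, small changes can accumulate.

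**Example 1.** Three projects cost $B$, $1$ and $B$, and ties are broken in this order. Two voters value a dollar of these projects at $(0,2,1)$ and $(1,0,2)$. Their favorite budgets are $(0,1,B-1)$ and $(0,0,B)$, and the first of these is the sincere outcome.

The second voter gains by submitting $(1,0,B-1)$, which becomes the outcome. The first then gains by submitting $(1,1,B-2)$, the second by submitting $(2,0,B-2)$, and so on. The process stops at $(B,0,0)$. The voters disagreed about one dollar, and the whole budget has gone to a project that neither asked for.

This example depends on the electorate being tiny, since one vote and a tie-break can overturn a unanimously supported dollar. We will determine what remains of the effect in large electorates.

### 1.2 Modeling assumptions: votes, utilities and revisions

#### 1.2.1 Voting model

We use the per-dollar form of the fractional model in [5]. A project of integer cost $c_p$ consists of a first, second, …, $c_p$-th dollar. Let $D$ be the set of all these dollars, with $1\le B<|D|$. A *budget* is a set of $B$ dollars that takes an initial segment of each project. For sets of equal size we write $d(S,T)=|S\setminus T|$. For budgets, this is half the $\ell_1$ distance between the allocations.

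**Definition 1 (Knapsack Voting).** Each of $n$ voters submits a budget. The *score* $s(j)$ of a dollar $j$ is the number of ballots containing it. The outcome consists of the $B$ dollars of highest score. Ties are broken by a fixed priority order in which earlier dollars of a project precede later ones.

#### 1.2.2 Utility model

A utility is *additive* if $u_v(W)=\sum_{j\in W}u_v(j)$. This includes the additive concave utilities of [5]. A ballot is *sincere* if it is a budget of maximum utility. Given initial ballots $S_1^0,\dots,S_n^0$, the *Overlap utility* of voter $v$ is $|S_v^0\cap W|$, and

$$\operatorname{cost}(W)=\sum_v d(S_v^0,W).$$

Cost always refers to the initial ballots. The initial outcome $W_0$ minimizes it.

#### 1.2.3 Revisions

**Definition 2.** In a *revision*, one voter $v$ replaces her ballot $S$ by $S'$, and the outcome changes from $W$ to $W'$. The revision is *improving* if $u_v(W')>u_v(W)$. It is *aligned* if

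$$S'\setminus S\subseteq W' \qquad\text{and}\qquad (S\setminus S')\cap W'=\emptyset .$$

A profile is an *equilibrium* if nobody has an improving revision, aligned or otherwise.

### 1.3 Our contributions

We first show that the process ends (Theorem 3).

**Result 1.** *Under additive utilities, every sequence of improving aligned revisions is finite, and it can only stop at an equilibrium.*

Being an equilibrium guarantees nothing about welfare, since for $n\ge3$ every unanimous profile is one. The equilibria that can be reached from the sincere profile are much more restricted (Theorem 4).

**Result 2.** *If $n\ge 2\lceil\log_2B\rceil+6$, every outcome reached by aligned revisions has cost at most $4\lceil\log_2B\rceil+8$ times the optimum.*

This bound does not depend on the utilities, the number of projects, or the number and order of the revisions. The logarithm is necessary (Theorem 5 and Corollary 7).

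**Result 3.** *For every sufficiently large $B$, there is an election with additive utilities, unit-cost projects and $n\ge 2\lceil\log_2B\rceil+6$ voters in which some sequence of improving aligned revisions leads from the sincere profile to an equilibrium of cost at least $\frac1{12}\log_2B$ times the optimum.*

The same construction shows that the Overlap model is fragile. Under exact Overlap utilities, nobody ever leaves the sincere profile. Yet for every $\varepsilon>0$, there is an election in which an arbitrarily small perturbation of these utilities allows every voter's overlap with the outcome to fall from at least $(1-\varepsilon)B$ to at most $\varepsilon B$.

### 1.4 A discussion of aligned revisions

Many ballots produce the same outcome, and some assumption about how a voter chooses among them is needed. Without one, even best responses can cycle when $B=1$ [10, Proposition 6].

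Alignment is a mild assumption. It constrains only the votes that a voter changes, so she may keep supporting hopeless projects and keep ignoring popular ones. It also costs her nothing, either in the outcome or in the number of edits.

**Lemma 1.** *If a revision from $S$ to $S'$ produces the outcome $W'$, then some aligned revision from $S$ to a budget $S''$ produces $W'$ and has $d(S,S'')\le d(S,S')$.*

The proof is in Appendix A.1. Another candidate would be the "partially strategy-proof" best responses of [5]. Appendix A.2 shows that these need not exist.

### 1.5 Related work

The strategy-proofness theorem of [5] has been extended to moving-phantom mechanisms by Freeman et al. [4], and to nested funding constraints by Goyal et al. [6]. Those results concern a single round of voting.

Iterative voting was introduced by Meir et al. [10]. They proved that Plurality converges under *direct replies*, in which the mover votes for the new winner. For $B=1$, improving aligned revisions are exactly direct replies, so Result 1 extends their theorem. Convergence is also known for Veto [9, 11]. Kavner et al. [7] study several simultaneous issues with no budget linking them, and find cycles when preferences over the issues are interdependent. Ben Zvi et al. [1] study convergence when agents move non-strategically toward an aggregate.

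The work closest to Results 2 and 3 is that of Brânzei et al. [2]. They introduced the *dynamic price of anarchy*, which compares the sincere score of a reachable equilibrium with that of the sincere winner, and analyzed it for single-winner scoring rules. We study its cost version. Kavner and Xia [8] analyze iterative Plurality under other measures of welfare. We know of no earlier bound of this kind for Knapsack Voting.

Our convergence proof combines a potential in the style of Rosenthal [12] with a division of moves into two types, as in [10]. The choice of a reference time in Theorem 4 is the device behind Ekeland's variational principle [3].

## 2 Knapsack Voting with revisions: convergence and an upper bound

Both results in this section use the *residual* of a profile,

$$r=s-\mathbf 1_W ,$$

which is the tally after one vote is removed from each funded dollar. Put $k=n-1$. At least $B$ dollars have positive score, and at most $B$ have score $n$. Hence every entry of $r$ lies in $\{0,\dots,k\}$. The entries sum to $kB$.

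**Lemma 2.** *Consider an aligned revision from $S$ to $S'$ that changes the outcome from $W$ to $W'$. There is a set $Z$ of $B$ dollars with $\mathbf 1_Z=\mathbf 1_{W'}-\mathbf 1_{S'}+\mathbf 1_S$. In terms of the old tally $s$, the new residual is*

$$r'=s-\mathbf 1_Z=r+\mathbf 1_W-\mathbf 1_Z .$$

*Proof.* Obtain $Z$ from $W'$ by deleting $S'\setminus S$ and inserting $S\setminus S'$. By alignment, the first set lies inside $W'$ and the second outside it, and they have equal size. Finally, $r'=s-\mathbf 1_S+\mathbf 1_{S'}-\mathbf 1_{W'}$. ∎

Thus the residual can rise only on dollars funded before the revision, and can fall only on the others. The set $Z$ need not be a budget.

### 2.1 Convergence under additive utilities

**Theorem 3.** *Under additive utilities, every sequence of improving aligned revisions is finite. If it cannot be extended, its last profile is an equilibrium.*

*Proof.* Encode the priorities by distinct numbers $\pi(j)\in[0,1)$, so that $W$ is the unique set of $B$ dollars maximizing the sum of $\sigma=s+\pi$. For a profile with ballots $S_v$, define

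$$Q=\|r+\pi\|_2^2,\qquad U=\sum_v u_v(S_v).$$

By Lemma 2, an aligned revision changes $Q$ by

$$\|\sigma-\mathbf 1_Z\|_2^2-\|\sigma-\mathbf 1_W\|_2^2=2\sum_{j\in W}\sigma(j)-2\sum_{j\in Z}\sigma(j).$$

This is positive unless $Z=W$. If $Z=W$, then $Q$ is unchanged and $\mathbf 1_{S'}-\mathbf 1_S=\mathbf 1_{W'}-\mathbf 1_W$. By additivity, $U$ then increases by $u_v(W')-u_v(W)>0$.

So $(Q,U)$ increases lexicographically, and no profile is repeated. The second claim follows from Lemma 1. ∎

### 2.2 A logarithmic bound on the $\ell_1$ cost

**Theorem 4.** *Let $q=\lceil\log_2B\rceil+1$, suppose $n\ge2q+4$, and put $\eta=\lfloor (n-4)/(2q)\rfloor$. If aligned revisions lead from the initial outcome $W_0$ to an outcome $W$, then*

$$d(W_0,W)\le \frac{\operatorname{cost}(W_0)}{\eta}
\qquad\text{and}\qquad
\operatorname{cost}(W)\le\Big(1+\frac n\eta\Big)\operatorname{cost}(W_0)\le(4q+4)\operatorname{cost}(W_0).$$

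The proof tracks a measure of disagreement that revisions can only use up. We choose a time after which little of it is used per dollar of change in the outcome. At that time, either the outcome is trapped in a small set, or the disagreement is already large enough to pay for replacing the whole budget.

*Proof.* **Step 1: a measure of disagreement.** For a residual $r$, define

$$G_r(i)=\sum_{j\in D}\min\{r(j),i\}-Bi\quad(i=0,\dots,k),\qquad \mu(r)=\max_i G_r(i).$$

We have $G_r(0)=G_r(k)=0$ and

$$G_r(i)-G_r(i-1)=|\{j:r(j)\ge i\}|-B. \tag{1}$$

So $G_r$ is concave and nonnegative. For the initial residual $r_0$, the dollars of $W_0$ contribute at most $Bi$ to the sum defining $G_{r_0}(i)$. Therefore

$$\mu(r_0)\le\sum_{j\notin W_0}r_0(j)=\operatorname{cost}(W_0). \tag{2}$$

An aligned revision cannot increase $G_r(i)$ for any $i$. Indeed, for any set $Y$,

$$\sum_j\min\{s(j)-\mathbf 1_Y(j),i\}=\sum_j\min\{s(j),i\}-|\{j\in Y:s(j)\le i\}|.$$

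Among sets $Y$ of size $B$, the current outcome minimizes the last count. Comparing it with the set $Z$ of Lemma 2 gives $G_{r'}\le G_r$.

**Step 2: separating the two changes.** Call a pair $(r,Y)$ with $|Y|=B$ a *state* if

$$r(a)\ge r(b)-1\qquad\text{for all }a\in Y,\ b\notin Y. \tag{3}$$

The residual and outcome of any profile form a state. Split each revision into two moves, first changing the residual and then changing the outcome. The intermediate pair is also a state, by Lemma 2.

We obtain states $(r_t,W_t)$ for $0\le t\le T$, with $W_T=W$. Each move is of one of two kinds:

- The residual stays fixed.
- The set stays fixed, the residual does not fall on the set or rise outside it, and $G$ does not increase anywhere.

These properties are preserved by *complementation*, which replaces $r_t$ by $k-r_t$, $W_t$ by $D\setminus W_t$, and $B$ by $|D|-B$. To see this for $G$, note that

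$$\min\{k-x,i\}=i-x+\min\{x,k-i\},$$

so complementation replaces $G(i)$ by $G(k-i)$. It also preserves $\mu_t=\mu(r_t)$ and all distances.

We will prove

$$\eta\, d(W_0,W_T)\le\mu_0. \tag{4}$$

The only link between $q$ and the budget that we use is $d(W_0,W_T)\le2^{q-1}$, and this too survives complementation.

**Step 3: a reference time.** Let $t^*$ be the last index minimizing $\mu_t+\eta\,d(W_0,W_t)$. Write $r^*,W^*,G^*,\mu^*$ for the quantities at that time. Minimality and the triangle inequality give

$$\eta\,d(W_0,W^*)\le\mu_0-\mu^*, \tag{5}$$

$$\mu^*-\mu_t\le\eta\,d(W^*,W_t)\qquad\text{for all }t. \tag{6}$$

If $t^*=T$, then (5) proves (4). Otherwise the next move must change the set, or $t^*+1$ would also be a minimizer. So $(r^*,W^\circ)$ is a state for some $W^\circ\ne W^*$.

Choose $a\in W^*\setminus W^\circ$ and $b\in W^\circ\setminus W^*$. Applying (3) to $W^\circ$ gives

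$$r^*(b)+\big(k-r^*(a)\big)\ge n-2.$$

Complementation exchanges the roles of the two summands. We may therefore assume that $r^*(b)\ge(n-2)/2$. Put $\theta=r^*(b)-1$, so that $\theta\ge q\eta$.

For $0\le i\le\theta$, define

$$A_i=\{j:r^*(j)\ge i\},\qquad p_i=|A_i|-B,\qquad h_i=\mu^*-G^*(i).$$

Applying (3) to $W^*$ gives $A_i\supseteq W^*\cup\{b\}$. Hence $p_0\ge\dots\ge p_\theta\ge1$, and $G^*$ is increasing on $\{0,\dots,\theta\}$. Also $0\le h_i\le\mu^*$.

**Step 4: the case where $h_i>\eta p_i$ for some $i\le\theta$.** We claim that $W_t\subseteq A_i$ for all $t\ge t^*$.

Suppose not. Let $t>t^*$ be the first exception, and take $f\in W_t\setminus A_i$. The dollar $f$ was outside the set at all times from $t^*$ to $t-1$, so $r_t(f)\le r^*(f)\le i-1$. By (3), every dollar outside $W_t$ has residual at most $i$. By (1), $G_{r_t}$ is then nonincreasing from $i$ onward. Consequently

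$$\mu_t=\max_{i'\le i}G_{r_t}(i')\le\max_{i'\le i}G^*(i')=\mu^*-h_i.$$

The move to time $t$ changed the set, so $\mu_{t-1}=\mu_t$. Both $W^*$ and $W_{t-1}$ lie in $A_i$, so their distance is at most $p_i$. Thus

$$\mu^*-\mu_{t-1}\ge h_i>\eta p_i\ge\eta\,d(W^*,W_{t-1}),$$

contradicting (6).

The claim gives $\eta\,d(W^*,W_T)\le\eta p_i<h_i\le\mu^*$. Adding (5) proves (4).

**Step 5: the case where $h_i\le\eta p_i$ for all $i\le\theta$.** For $\eta\le i\le\theta$, equation (1) gives

$$h_{i-\eta}=h_i+p_i+\dots+p_{i-\eta+1}\ \ge\ h_i+\eta p_i\ \ge\ \max\{\eta,2h_i\}.$$

Apply this $q$ times, starting from $i=\theta$. We get

$$\mu_0\ge\mu^*\ge h_{\theta-q\eta}\ge2^{q-1}\eta\ge\eta\,d(W_0,W_T),$$

which is again (4).

The first assertion of the theorem follows from (2) and (4). For the second, the triangle inequality gives $\operatorname{cost}(W)\le\operatorname{cost}(W_0)+n\,d(W_0,W)$, and $n\le2q\eta+2q+3\le(4q+3)\eta$. ∎

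### 2.3 An extension to revenues

In the balanced-budget model of [5], a ballot specifies equal amounts of spending and revenue. Treat each dollar of available revenue that is *not* raised as a dollar spent on tax relief. Every ballot then has the same size, namely the total revenue available, and the objective in [5] becomes the total score up to a constant. If ties are broken as in Definition 1, Theorems 3 and 4 apply with this total as $B$.

## 3 A matching lower bound

**Theorem 5.** *Let $K\ge2$ and $\Delta\ge1$ be integers, and let $n=(K+3)\Delta$. There is an election with $n$ voters, unit-cost projects and $n8^K<B\le2n8^K$ that has the following properties.*

1. *The utilities are additive and can be taken arbitrarily close to Overlap utilities. Each voter has a unique sincere ballot.*
2. *A sequence of improving aligned revisions, each moving one dollar, leads from the sincere profile to an equilibrium whose outcome $W$ satisfies*
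$$\operatorname{cost}(W)\ge\frac{K+2}{3}\operatorname{cost}(W_0)>0.$$
3. *Every voter $v$ has*
$$|S_v^0\cap W_0|\ge\frac{K+1}{K+3}(B-1),\qquad |S_v^0\cap W|\le\Big(\frac1n+\big(\tfrac{27}{32}\big)^K\Big)B+1.$$

To replace a popular project, a new one must collect almost $n$ votes. The sincere ballots will contain far too few losing votes to do this for every project. We therefore reuse votes: as displaced projects lose support, their votes lift the next challengers. A recursive schedule ensures that each replacement consumes, on average, only $O(\Delta)$ of the votes held by losing projects.

### 3.1 The election

A *bundle* consists of $n$ projects, in positions $1,\dots,n$. The *offset* of voter $v$ from position $z$ is $(v-z)\bmod n\in\{0,\dots,n-1\}$.

We describe a profile by giving each bundle a set of *active* offsets. A voter's ballot contains a project exactly when her offset from it is active. All projects in a bundle then have the same score, which is the number of active offsets.

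A *round* deactivates one offset in a *donor* bundle and activates one in a *recipient* bundle. It consists of $n$ revisions, one by each voter, and each of them moves one dollar.

Put $M=8^K$ and $H=(K+1)\Delta=n-2\Delta$. For $1\le\beta\le M$, let $b(\beta)$ be the number of zeros among the $3K$ binary digits of $\beta-1$. Define

$$E=\sum_{\beta=1}^M\max\{K-1-b(\beta),0\}.$$

The term $\beta=M$ shows that $E\ge1$. Since $\max\{x,0\}\le2^x$, we also have

$$E\le 2^{K-1}(3/4)^{3K}M<(27/32)^KM. \tag{7}$$

There are four types of bundle. The last column of the table is used to define the utilities.

| Type | Number | Initially active offsets | $\varphi(\delta)$ |
|---|---|---|---|
| New: $X_1,\dots,X_M$ | $M$ | $\{1\}$ | $n-\delta$ |
| Old: $O_1,\dots,O_M$ | $M$ | $\{0,\dots,H-1\}$ | $\delta$ if $\delta<H$, otherwise $0$ |
| Reserve | $E$ | any $n-\Delta$ offsets; one bundle has one more | $0$ |
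| Spare | as many as the schedule uses | $\{0\}$ | $0$ |

This defines the initial ballots $S_v^0$. Set $B=n(M+E)+1$. By (7), $n8^K<B\le2n8^K$. We check in Section 3.2 that every ballot has size $B$.

The types have priority in the order listed, with new projects highest. Within a type, a larger bundle index has higher priority. Within a bundle, a larger position has higher priority.

Fix any $0<\gamma<1/n$. If voter $v$ has offset $\delta$ from project $j$, let

$$u_v(j)=\mathbf 1[j\in S_v^0]+\gamma\,\varphi(\delta),$$

using the function $\varphi$ for the type of $j$. Then $S_v^0$ is her unique sincere ballot, and $u_v$ tends to her Overlap utility as $\gamma\to0$.

### 3.2 The schedule

For an interval $I$ of indices, write $X_I$ and $O_I$ for the corresponding bundles. We use two operations.

**Raising $X_I$ from score $\delta-1$ to $\delta$.** For each $\beta\in I$ in increasing order, perform a round that activates offset $\delta$ in $X_\beta$. Positions $1,\dots,n$ receive their votes in that order. The donor may give up any active offset. Larger increases repeat this operation.

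**Lowering $O_I$ by $e$ votes.** For $\delta=e-1,\dots,0$, and for each $\beta\in I$ in decreasing order, perform a round that deactivates offset $\delta$ in $O_\beta$. Positions $n,\dots,1$ lose their votes in that order. The recipient may activate any inactive offset.

Each old bundle will be lowered just once, from its initial state, with $e\le H-1$. It may later serve as a donor.

We now define a procedure $\mathrm{Run}(I,i)$ for a dyadic interval $I$ and $1\le i\le K$. It starts with $X_I$ at score $i\Delta$. Its caller gives it a *supply*, which is a list of donors for $|I|\Delta$ rounds.

**If $|I|=1$ or $i=K$,** the call is a *leaf*:

1. Raise $X_I$ to $(i+1)\Delta$ using the supply, and then to $H$ using spare bundles as donors.
2. Lower $O_I$ from $H$ to $(i-1)\Delta$. The first $2\Delta$ rounds of each $O_\beta$ have recipient $X_\beta$. Any further rounds have reserve bundles as recipients.

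**Otherwise,** let $I'$ and $I''$ be the lower and upper halves of $I$:

1. Raise $X_{I'}$ to $(i+1)\Delta$ using half of the supply.
2. Call $\mathrm{Run}(I',i+1)$ with the other half.
3. Call $\mathrm{Run}(I'',i)$ with a supply of $\Delta$ rounds from each bundle of $O_{I'}$.

The full schedule raises all new bundles to score $\Delta$ and then calls $\mathrm{Run}(\{1,\dots,M\},1)$. Spare bundles provide both the initial donors and the supply. We make one exception: the final leaf, which is the only leaf with $i=1$, lowers $O_M$ to score $1$ instead of $0$.

**Lemma 6.** *A call $\mathrm{Run}(I,i)$ spends its whole supply before its first lowering. It ends with $X_I$ at score $n$ and $O_I$ at score $(i-1)\Delta$, apart from the exception for $O_M$. When the call starts:*

- *for $\beta<\min I$, the bundle $X_\beta$ has score $n$, and $O_\beta$ has score at most $i\Delta$, and at most $(i-1)\Delta$ once the supply is spent;*
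- *for $\beta\ge\min I$, the bundle $O_\beta$ is untouched;*
- *for $\beta>\max I$, the bundle $X_\beta$ has score at most $(i-1)\Delta$.*

*Proof.* The first two assertions hold for a leaf by definition. For any other call, use induction on $|I|$. Steps 1 and 2 spend the supply before any lowering, and leave $O_{I'}$ at $i\Delta$. Step 3 takes $O_{I'}$ to $(i-1)\Delta$ by using it as a supply, and leaves $O_{I''}$ at the same score. The two subcalls leave $X_{I'}$ and $X_{I''}$ at $n$.

The starting conditions hold for the first call. They pass to $\mathrm{Run}(I',i+1)$ because $X_{I''}$ and all earlier old bundles have score at most $i\Delta$. They pass to $\mathrm{Run}(I'',i)$ because the parent's supply has been spent by then, and the new supply takes $O_{I'}$ from $i\Delta$ to $(i-1)\Delta$. ∎

The leaf containing $\beta$ has $i=\min\{K,1+b(\beta)\}$. So the reserve bundles receive $E\Delta-1$ rounds in total, which fills them exactly.

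At the end of the schedule, every ballot consists of all new projects, all reserve projects and one project of $O_M$. It therefore has size $B$. Revisions preserve size, so all ballots have size $B$ throughout.

### 3.3 Proof of Theorem 5

We check that every scheduled revision is aligned and improving. Positions are read modulo $n$. Note that a voter with offset $\delta$ from position $z$ has offset $\delta+1$ from position $z-1$.

**Raising to a score $\delta<H$.** Let $I$ be the interval being raised. Consider the reserve bundles, the $X_\beta$ with $\beta<\min I$, and the $O_\beta$ with $\beta\ge\min I$. They contain $B-1$ projects, all of score at least $H$, and these projects are funded. One more dollar remains to be allocated.

By Lemma 6 (or directly, for the initial raising), no other bundle has score above $\delta-1$ when the operation begins. So the remaining dollar starts at position $n$ of a new bundle. Projects are raised in increasing order of priority, so each one takes this dollar as it is raised.

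Thus the revision that raises position $z$ funds that project and displaces a new project in position $z-1$. The donor project is unfunded, so the revision is aligned. The mover's offsets from the entering and leaving projects are $\delta\ge2$ and $\delta+1$. Neither project is on her sincere ballot, and she gains $\gamma$.

**Raising to score $H$.** The first revision behaves as above. After it, exactly $B$ projects have score at least $H$.

Each later revision funds the project being raised and displaces the funded old project of lowest priority. These old projects leave in the order of positions $1,2,\dots$, starting in $O_{\min I}$. So raising position $z$ displaces an old project in position $z-1$.

The donor project is again unfunded, so the revision is aligned. The mover's offsets are $H$ and $H+1\le n-1$. Neither project is on her sincere ballot, and she gains $\gamma(n-H)$.

At the end of this operation, the only funded project of $O_I$ is position $n$ of $O_{\max I}$.

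**Lowering.** The reserve bundles, the $X_\beta$ with $\beta\le\max I$, and the $O_\beta$ with $\beta>\max I$ now contain the $B-1$ highest-ranked projects. Every added vote goes to one of these.

The supply has been spent. By Lemma 6, every remaining bundle outside $O_I$ has score at most the target of the lowering. Projects are lowered in decreasing order of priority, so the last dollar always funds the project that is about to lose a vote.

When position $z$ loses its vote, that dollar passes to the next project to be lowered, an old project in position $z-1$. The mover's offsets are $\delta\le H-2$ and $\delta+1$. Both projects are on her sincere ballot, and she gains $\gamma$.

The last revision of a lowering needs a separate check. It has $z=1$ and $\delta=0$. Afterward, scores are constant within each bundle, and the dollar passes to position $n$ of an old or a new bundle. The mover's offset from that project is $1$. Both projects are on her sincere ballot, and she gains $\gamma$ or $\gamma(n-1)$.

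In each case the project that loses a vote becomes unfunded, so the revision is aligned.

**Reaching an equilibrium.** After the schedule, the $B-1$ new and reserve projects are on every ballot. No revision can remove one of them from the outcome. That would require two other projects with at least $n-1$ votes each, and hence at least $2(n-2)$ votes from the non-moving voters. Those voters have only $n-1$ votes on other projects, and $n\ge5$.

Further aligned revisions therefore keep all these projects on every ballot, and move one dollar each. By Theorem 3, we can continue to an equilibrium. Its outcome $W$ contains all new and reserve projects.

**Costs.** Write $s_0$ for the initial tally. Any budget $Y$ has cost $\sum_{j\in Y}(n-s_0(j))$. The outcome $W_0$ consists of the old projects, the reserve projects and one new project. Hence

$$\operatorname{cost}(W_0)=2\Delta nM+n(E\Delta-1)+(n-1)\le3\Delta nM,
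\qquad
\operatorname{cost}(W)\ge nM(n-1).$$

The ratio is at least $(n-1)/(3\Delta)\ge(K+2)/3$.

Finally, each sincere ballot shares at least $(M+E)H=(B-1)\frac{K+1}{K+3}$ projects with $W_0$. It shares at most $M+nE+1$ projects with $W$. Together with (7), this proves the third assertion. ∎

### 3.4 The worst-case ratio

Let $\rho(B)$ be the supremum of $\operatorname{cost}(W)/\operatorname{cost}(W_0)$ over elections with budget $B$, additive utilities, at least $2\lceil\log_2B\rceil+6$ voters and $\operatorname{cost}(W_0)>0$. Here $W$ ranges over the equilibrium outcomes reachable from a sincere profile by improving aligned revisions.

**Corollary 7.** *For all sufficiently large $B$,*

$$\tfrac1{12}\log_2B\ \le\ \rho(B)\ \le\ 4\lceil\log_2B\rceil+8 .$$

*Proof.* The upper bound is Theorem 4. For the lower bound, apply Theorem 5 with $K=\lfloor\frac14\log_2B\rfloor$ and $\Delta=10$. Then

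$$n=10K+30\ge8K+14\ge2\lceil\log_2B\rceil+6.$$

For large $B$ we have $2n8^K\le16^K\le B$. Bring the budget up to exactly $B$ by adding projects that every voter values at $1$ and has on her ballot. These stay funded and affect neither the revisions nor the costs. The ratio is at least $(K+2)/3\ge\frac1{12}\log_2B$. ∎

## 4 Conclusions and open questions

With additive utilities, improving aligned revisions always bring Knapsack Voting to an equilibrium. In electorates of at least $2\lceil\log_2B\rceil+6$ voters, they can multiply the $\ell_1$ cost by a factor of order $\log B$, and by no more. That factor is enough to erase a near-consensus when the budget is large, even if the utilities are almost exactly those for which the rule is strategy-proof.

Our lower bound is a worst-case construction. It uses many projects and a carefully chosen order of voters, and its revisions need not be best responses. We leave open whether the ratio becomes constant when voters must best-respond, when they move in random order, or when the number of projects is fixed.

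## Appendix

### A.1 Proof of Lemma 1

Let $Y$ be the set of dollars lying in at least two of $S$, $S'$ and $W'$. Within each project, $Y$ is the middle one of three initial segments.

If $|Y|\le B$, add dollars of $W'\setminus Y$, earliest first within each project, until the size is $B$. If $|Y|>B$, delete dollars of $Y\setminus W'$, latest first, until the size is $B$. Both are possible because $|W'|=B$. The result is a budget $S''$ satisfying

$$(S\cup S')\cap W'\ \subseteq\ S''\ \subseteq\ (S\cap S')\cup W'.$$

Compared with $S'$, this ballot only adds votes inside $W'$ and removes votes outside it. So it still produces $W'$. The same comparison with $S$ shows that the revision is aligned.

In the first case, $S\setminus S''\subseteq S\setminus Y\subseteq S\setminus S'$. In the second, $S''\setminus S\subseteq Y\setminus S\subseteq S'\setminus S$. Either way, $d(S,S'')\le d(S,S')$. ∎

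### A.2 A note on partial strategy-proofness

Section 2.3 of the arXiv version of [5] states that a voter always has a best response with the following property. If it contains a dollar $a$, then it contains every dollar that she values at least as much as $a$ and that wins without her vote. As stated, this fails.

Take three unit-cost projects $a,b,c$ with $B=2$, and let $b$ have priority over $c$. Two other voters submit $\{a,b\}$ and two submit $\{a,c\}$, so $\{a,b\}$ wins without our voter. She values $a,b,c$ at $1,2,3$.

The ballots $\{a,b\}$ and $\{b,c\}$ both produce $\{a,b\}$. The ballot $\{a,c\}$ produces $\{a,c\}$, and is therefore her unique best response. It contains $a$ and omits $b$, although she prefers $b$ and $b$ wins without her.

This example does not affect the strategy-proofness theorem of [5] for $\ell_1$ costs, and none of our proofs uses the statement in question.
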